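# Asymptotically Exact Limits of Target Controllability for General Linear Multiagent Systems under Directed Weighted Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many targets $l$ leaders can control in a directed network of $n$ identical linear agents. The topology, the positive weights, and the positions of leaders and targets may be chosen, and a leader may be a target. For arbitrary state, coupling, input and output matrices, the answer is determined up to an additive constant that depends only on the agent. It is an explicit concave piecewise linear function $\Phi(n,l)$. No network exceeds $\Phi$, and suitable networks of bounded degree come within the constant for almost all weights. For rational data, $\Phi$ is computable in polynomial time, and the functions that occur as $\Phi$ are characterized. In particular, the best fraction of agents that one leader can control tends to a rational number. This number can be positive even when complete controllability requires every agent to be a leader. For high-order agents with one input, the maximum is found exactly.

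## I. Introduction

A multiagent system is usually operated through a few leaders, whose inputs reach the other agents by local interaction. Tanner [2] posed the controllability problem in this setting. In a large network it is often enough to steer selected agents, and this leads to target controllability [3], [4].

Ji, Ji, Liu and Lin [1] studied target controllability under directed weighted topology. They related it to reachability and distance layers for first-order agents. They also showed that high-order integrators coupled and observed through their positions behave like first-order agents. For general linear agents they obtained a necessary connectivity condition and left further analysis to future work.

General linear agents bring obstructions of their own [5]. Xue and Roy [6] identified network-invariant modes, which no coupling strength can move. For diagonalizable networks coupled through the $m$ input channels of the agent, they proved that such a mode forces at least $n/m$ leaders for complete controllability, and sometimes all $n$. When these modes are absent, and coupling and control share their channels, reachability gives complete controllability for almost all weights [7]. Algebraic conditions for the target controllability of a given network appear in [8]. Murota and Soma [9] use quiver semistability to test a necessary, network-respecting form of it. These works do not determine how much of a network can still be controlled when the whole cannot.

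We answer this question for every linear agent. Theorem 2 shows that the largest number of controllable targets is $\Phi(n,l)-O(1)$, uniformly in $1\le l\le n$, where $\Phi$ is defined from the agent alone. Thus the obstructions of an agent reduce, up to a constant, to finitely many linear inequalities among the numbers of agents, leaders and targets. The inequalities come from counting dimensions, and the main work is to prove that no others are missing. For this we convert the problem into one about noncommutative rank [10]–[13], and then realize the resulting matrices by Laplacians with positive weights. The proof adapts the Jordan–Hölder argument for semistable representations [14] and the counting of rank drops by the degree of a determinant, as used for subspace designs [15].

Section II collects notation and known results. Section III treats high-order agents, and Section IV treats general linear agents. Section V contains examples, and Section VI concludes.

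## II. Preparatory Knowledge

Let $\mathcal G$ be a directed graph on $n$ nodes without self-loops. An edge from $j$ to $i$ has weight $a_{ij}>0$. The Laplacian $L$ has off-diagonal entries $-a_{ij}$ on the edges, zeros elsewhere off the diagonal, and zero row sums. The columns of $B\in\mathbb R^{n\times l}$ are the unit vectors of the leaders. The rows of $H\in\mathbb R^{p\times n}$ are those of the targets. A *$d$-clique* is a set of $d$ nodes joined pairwise in both directions. A property holds *generically*, or for *almost all* parameters, if it holds outside the zero set of a nonzero polynomial.

For a polynomial matrix $F(\lambda)=\sum_tF_t\lambda^t$ and a square matrix $X$, write
$$F[X]=\sum_tX^t\otimes F_t .$$
Then $(FG)[X]=F[X]\,G[X]$. Ranks of polynomial matrices are taken over $\mathbb R(\lambda)$.

**Definition 1.** A multiagent system is *target controllable* if the outputs of all targets can be driven simultaneously to arbitrary values from any initial state. For a given agent, $p_{\max}(n,l)$ is the largest number of targets in a target controllable system with $n$ agents and $l$ leaders. The maximum is over all graphs, positive weights, leader sets and target sets. The last two may overlap.

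The first two lemmas are standard.

**Lemma 1.** The outputs that $\dot x=A_0x+B_0u$, $y=C_0x$ can reach from the origin form the span of the columns of $C_0A_0^tB_0$, $t\ge0$. The system is output controllable if and only if this span is the whole output space. Equivalently, the rows of its transfer matrix are linearly independent over $\mathbb R$.

**Lemma 2.** Let $\mathcal G$ be strongly connected and $l\ge1$. Let $X$ range over the real matrices with arbitrary diagonal whose off-diagonal entries are negative on the edges and zero elsewhere.

1. The pair $(X,B)$ is controllable for almost all $X$ [16].
2. The least real part $\tau(X)$ of an eigenvalue of $X$ is itself an eigenvalue, with a positive eigenvector [17].

For a linear space $\mathcal L$ of linear maps between two finite-dimensional real spaces, let $\mathcal L(\mathcal W)$ be the span of all images of a subspace $\mathcal W$ of the domain. Put
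$$\delta(\mathcal L)=\max_{\mathcal W}\big(\dim\mathcal W-\dim\mathcal L(\mathcal W)\big).$$
The dimension of the domain minus $\delta(\mathcal L)$ is the noncommutative rank of $\mathcal L$.

**Lemma 3** ([10]–[13]). If $\delta(\mathcal L)=0$, then $\mathcal L\otimes\mathbb R^{j\times j}$ contains an injective map for some $j\ge1$. If $\mathcal L$ is given by rational matrices, then $\delta(\mathcal L)$ is computable in deterministic polynomial time.

## III. Target Controllability of a High-Order Multiagent System

Let $\alpha(s)$ be a monic real polynomial of degree $\sigma$, and let $\gamma(s)\ne0$ have smaller degree. With $D=d/dt$, consider
$$\alpha(D)x_i=\sum_ja_{ij}\,\gamma(D)(x_j-x_i)+u_i,\qquad y_i=(x_i,Dx_i,\dots,D^{q-1}x_i). \tag{1}$$
Here $1\le q\le\sigma$, and $u_i=0$ for followers. Write $\varphi=\alpha/\gamma=\alpha_0/\gamma_0$ in lowest terms, and set
$$\nu=\deg\alpha_0,\qquad \kappa=\lceil q/\nu\rceil,\qquad F(\lambda)=H(\lambda I+L)^{-1}B .$$

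**Proposition 1.** System (1) is target controllable if and only if no nonzero polynomial row $Q(\lambda)$ of degree less than $\kappa$ satisfies $QF=0$.

*Proof.* The transfer matrix to the target positions is $\gamma^{-1}F(\varphi)$. By Lemma 1, target controllability fails exactly when $w(s)F(\varphi(s))=0$ for a nonzero polynomial row $w$ of degree less than $q$.

(Necessity.) Given $Q$, take $w=\gamma_0^{\kappa-1}Q(\varphi)$. Its degree is at most $(\kappa-1)\nu<q$.

(Sufficiency.) The elements $1,s,\dots,s^{\nu-1}$ form a basis of $\mathbb R(s)$ over $\mathbb R(\varphi)$. Hence the map
$$(Q_0,\dots,Q_{\nu-1})\mapsto\gamma_0^{\kappa-1}\sum_is^iQ_i(\varphi)$$
is injective on tuples of rows of degree less than $\kappa$. By counting dimensions, its image consists of all rows of degree less than $\kappa\nu$. So any $w$ as above has this form. The same independence gives $Q_iF=0$ for every $i$, and some $Q_i$ is nonzero. ∎

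**Theorem 1.** For system (1) and $1\le l\le n$,
$$p_{\max}(n,l)=l+\left\lfloor\frac{n-l}{\kappa}\right\rfloor .$$

*Proof.* For $\deg Q<\kappa$, division gives $QH=w_0+w_1(\lambda)(\lambda I+L)$, with $w_0$ constant and $\deg w_1<\kappa-1$. Thus
$$QF=w_0(\lambda I+L)^{-1}B+w_1B$$
lies in a space of dimension at most $n+(\kappa-1)l$. Proposition 1 then requires $\kappa p\le n+(\kappa-1)l$.

For equality, take $l-1$ isolated leaders as targets. Arrange the other agents in a directed path that starts at the last leader, and choose as targets its nodes at distances $0,\kappa,2\kappa,\dots$. The transfer function to the node at distance $h$ has relative degree $h+1$. After multiplication by $1,\lambda,\dots,\lambda^{\kappa-1}$, these functions have distinct orders at infinity and are therefore independent. ∎

**Remark 1.** When $\kappa=1$, Proposition 1 is the first-order criterion. The choice $\alpha=s^\sigma$, $\gamma=1$, $q=1$ gives Theorem 3 of [1]. When $\kappa>1$, the agent itself limits the number of targets.

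## IV. Target Controllability of a General Linear System

Consider the general linear system of [1], with an arbitrary output matrix:
$$\dot x=(I_n\otimes A-L\otimes\Gamma)x+(B\otimes N)u,\qquad y=(H\otimes C)x. \tag{2}$$
Here $A,\Gamma\in\mathbb R^{\sigma\times\sigma}$, $N\in\mathbb R^{\sigma\times m}$ and $C\in\mathbb R^{q\times\sigma}$, with $q\ge1$. The matrix $\Gamma$ is the product $MK$ of [1]. No relation among these four matrices is assumed.

Put $P(\lambda)=A-\lambda\Gamma$ and factor
$$\det(sI-P(\lambda))=f(s)\,g(s,\lambda),$$
where $f$ is the monic factor of largest degree that is independent of $\lambda$. The roots of $f$ are the network-invariant modes of [6]. The polynomial $g$ is monic in $s$, and $g(s_0,\cdot)$ is a nonzero polynomial for every $s_0\in\mathbb C$. With $e=\deg f$ and $z=me$, define
$$U=Cf(P)[N,PN,\dots,P^{\sigma-1}N],\qquad Z=C[N,PN,\dots,P^{e-1}N]. \tag{3}$$
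The matrix $Z$ has $z$ columns and is empty if $e=0$.

**Definition 2.** For subspaces $S\subseteq\mathbb R^{1\times q}$ and $Y\subseteq\mathbb R^{1\times z}$, each written as a matrix whose rows are a basis, let
$$r(S,Y)=\operatorname{rank}\begin{bmatrix}SU&SZ\\0&Y\end{bmatrix}-\dim Y .$$
For real $n,l\ge0$, set
$$\Phi(n,l)=\min_{S\ne0,\;Y}\ \frac{n\,r(S,Y)+l\dim Y}{\dim S}. \tag{4}$$

Thus $r(S,Y)$ is the rank on $S$ of the map $\xi\mapsto(\xi U,\ \xi Z\bmod Y)$. The integers in (4) are bounded, so $\Phi$ is the minimum of finitely many linear functions with nonnegative rational coefficients. Since $r(S,Y)\le\dim S$, taking $Y=0$ gives $\Phi(n,l)\le n$.

**Definition 3.** For arbitrary real matrices $X$, $B$, $H$ of sizes $n\times n$, $n\times l$, $p\times n$, let
$$\mathcal M(X,B,H)=(H\otimes I_q)\big[\,U[X],\ Z[X](B\otimes I_z)\,\big].$$
The triple $(n,l,p)$ is *feasible* if this matrix has full row rank $pq$ for some $X,B,H$. The value $l=0$ is allowed.

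If a triple is feasible, generic $X,B,H$ give full row rank. Block diagonal matrices show that sums of feasible triples are feasible. The rank of $\mathcal M$ is unchanged by changes of basis in $\mathbb R^n$, $\mathbb R^l$ and $\mathbb R^p$.

Call $X$ *separated* if its eigenvalues $\lambda_1,\dots,\lambda_n$ are distinct and the polynomials $g(\cdot,\lambda_i)$ are pairwise coprime. By symmetry in the eigenvalues, this is the nonvanishing of one polynomial in the entries of $X$. Separated diagonal matrices exist, even with one prescribed diagonal entry. Indeed, when the entries are chosen in turn, each choice has to avoid only finitely many values.

**Lemma 4.** Replace $L$ in (2) by any real matrix $X$, and let $B,H$ be arbitrary. The outputs reachable from the origin lie in $\operatorname{im}\mathcal M(X,B,H)$. They fill this space if $X$ is separated and $(X,B)$ is controllable.

*Proof.* The state matrix is $P[X]$. Dividing polynomials in $s$ by $f$ shows that the reachable outputs are spanned by the columns of $(H\otimes I)Z[X](B\otimes I)$ and of
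$$(H\otimes I)\big(Cf(P)P^tN\big)[X]\,(B\otimes I),\qquad t\ge0. \tag{5}$$
By the Cayley–Hamilton theorem, each $Cf(P)P^tN$ is $U$ times a polynomial matrix. This proves the inclusion.

For equality, work over $\mathbb C$ in an eigenbasis of $X$. The state matrix has diagonal blocks $P(\lambda_i)$. The input matrix has blocks $b_i\otimes N$, and controllability gives $b_i\ne0$.

Choose a polynomial $\pi_i(s)$ congruent to $1$ modulo $g(\cdot,\lambda_i)$ and to $0$ modulo the other $g(\cdot,\lambda_j)$. Since $f\,g(\cdot,\lambda_j)$ annihilates $P(\lambda_j)$, the matrix $(\pi_if)(P[X])$ has block $f(P(\lambda_i))$ in position $i$ and zero blocks elsewhere. Hence the columns (5) span the image under $H\otimes I$ of $\bigoplus_i\operatorname{im}U(\lambda_i)=\operatorname{im}U[X]$. ∎

The next two propositions hold for any real polynomial matrices $U,Z$ with $q$ rows. They do not use (3).

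**Proposition 2.** If $(n,l,p)$ is feasible, then $p\le\Phi(n,l)$.

*Proof.* Fix $S\ne0$ and $Y$. After a constant change of the columns of $Z$, we may assume $Y=[I,0]$. Split $Z=[Z_1,Z_2]$ accordingly. Then $S[U,Z_2]$ has rank $r=r(S,Y)$. Since $\mathbb R[\lambda]$ is a principal ideal domain, it factors as $G_1G_2$ with polynomial factors, where $G_1$ has $r$ columns.

The image of $(I_p\otimes S)\mathcal M$ therefore lies in the sum of the images of
$$(H\otimes I)G_1[X]\qquad\text{and}\qquad(H\otimes I)(SZ_1)[X](B\otimes I).$$
These matrices have $nr$ and $l\dim Y$ columns. If $\mathcal M$ has full row rank, it follows that $p\dim S\le nr+l\dim Y$. ∎

**Proposition 3.** Let $n\ge1$ and $l,p\ge0$ be integers with $p\le\Phi(n,l)$. Then some positive integer multiple of $(n,l,p)$ is feasible.

*Proof.* The pairs $x=(S,Y)$ form a lattice under componentwise intersection $\wedge$ and sum $\vee$. Put
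$$\Delta(x)=n\,r(S,Y)+l\dim Y-p\dim S .$$
By hypothesis, $\Delta$ is nonnegative, and it is integer valued. For real $\mu$, define $r_\mu$ and $\Delta_\mu$ in the same way from the constant matrices $U(\mu)$ and $Z(\mu)$. Then $\Delta_\mu\le\Delta$.

The rank in Definition 2 is the dimension of the image of $S\oplus Y$ under one linear map. Hence $\Delta$ is submodular:
$$\Delta(x\wedge y)+\Delta(x\vee y)\le\Delta(x)+\Delta(y).$$
The same holds for each $\Delta_\mu$.

*Step 1: finitely many values of $\lambda$ suffice.* Let $D_0$ be $q$ times the largest degree in $U$ and $Z$. Every minor of the matrix in Definition 2 has degree at most $D_0$. If the rank of that matrix drops by $h$ at $\mu$, then a fixed nonzero minor of largest size vanishes at $\mu$ to order at least $h$. So any distinct $\mu_1,\dots,\mu_k$ satisfy
$$k\Delta(x)-nD_0\ \le\ \sum_{i=1}^k\Delta_{\mu_i}(x)\ \le\ k\Delta(x)\qquad\text{for all }x. \tag{6}$$
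Take $k=nD_0+1$. The sum in (6) is then positive whenever $\Delta(x)>0$.

Call $x$ *tight* if $\Delta(x)=0$. By submodularity and nonnegativity, the tight pairs form a sublattice containing $(0,0)$. Choose a maximal chain
$$(0,0)=x_0<x_1<\dots<x_h$$
in it, so that $x_h$ is its largest element. All but finitely many $\mu$ satisfy $\Delta_\mu(x_a)=0$ for $a=0,\dots,h$. Choose the $\mu_i$ among these values.

Let $x$ be tight, and put $y_a=x\wedge x_a$. The pair $y_a\vee x_{a-1}$ is tight and lies between $x_{a-1}$ and $x_a$, so it equals one of them. Also $y_a\wedge x_{a-1}=y_{a-1}$. Submodularity now gives
$$\Delta_{\mu_i}(y_a)\ge\Delta_{\mu_i}(y_{a-1}).$$
Since $y_0=(0,0)$ and $y_h=x$, we obtain $\Delta_{\mu_i}(x)\ge0$. Therefore
$$\sum_i\Delta_{\mu_i}(x)\ge0\qquad\text{for every }x. \tag{7}$$

*Step 2: a linear space of maps.* Write $U_i=U(\mu_i)$ and $Z_i=Z(\mu_i)$. On tuples $(Q,W_1,\dots,W_k)$, with $Q\in\mathbb R^{kp\times q}$ and $W_i\in\mathbb R^{n\times q}$, consider the maps
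$$(Q,W)\mapsto\Big((E_iQ-F_iW_i)_i,\ \ (F_i'W_iU_i)_i,\ \ \sum_iJ_iW_iZ_i\Big). \tag{8}$$
The parameters $E_i\in\mathbb R^{n\times kp}$, $F_i,F_i'\in\mathbb R^{n\times n}$ and $J_i\in\mathbb R^{kl\times n}$ are arbitrary. These maps form a linear space $\mathcal L$. We claim that, for any choice of the points $\mu_i$,
$$\delta(\mathcal L)=-\min_x\sum_i\Delta_{\mu_i}(x). \tag{9}$$

Let $\mathcal W$ be a subspace of the domain. Let $S$ be the span of all rows of all matrices $Q$ occurring in $\mathcal W$, and define $S_i$ likewise from the $W_i$. Put $Y=\sum_iS_iZ_i$. Since the entries of the parameters vary independently,
$$\dim\mathcal L(\mathcal W)=n\sum_i\big(\dim(S+S_i)+\dim(S_iU_i)\big)+kl\dim Y .$$
On the other hand,
$$\dim\mathcal W\le kp\dim S+n\sum_i\dim S_i .$$
The map $\xi\mapsto(\xi U_i,\ \xi Z_i\bmod Y)$ has rank $\dim(S_iU_i)$ on $S_i$. Consequently
$$r_{\mu_i}(S,Y)\le\dim(S+S_i)-\dim S_i+\dim(S_iU_i).$$
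Combining the last three formulas gives $\dim\mathcal W-\dim\mathcal L(\mathcal W)\le-\sum_i\Delta_{\mu_i}(S,Y)$.

Conversely, given $(S,Y)$, let
$$S_i=\{\xi\in S:\ \xi U_i=0,\ \xi Z_i\in Y\},$$
which has dimension $\dim S-r_{\mu_i}(S,Y)$. Let $\mathcal W$ consist of all tuples in which $Q$ has rows in $S$ and $W_i$ has rows in $S_i$. Then $\dim\mathcal L(\mathcal W)\le kn\dim S+kl\dim Y$, which gives the reverse inequality. This proves (9).

*Step 3: construction of $X,B,H$.* By (7) and (9), $\delta(\mathcal L)=0$. The space $\mathcal L\otimes\mathbb R^{j\times j}$ is the space (8) with $n,l,p$ replaced by $jn,jl,jp$ and the same points $\mu_i$. By Lemma 3, it contains an injective map for some $j$. After a small perturbation, all its $F_i$ and $F_i'$ are invertible.

Put $H_i^T=F_i^{-1}E_i$. Injectivity says that the equations
$$H_i^TQU_i=0\quad(i=1,\dots,k),\qquad\sum_iJ_iH_i^TQZ_i=0$$
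force $Q=0$. These are the equations of the left kernel of $\mathcal M(X,B,H)$ for
$$X=\operatorname{diag}(\mu_1I_{jn},\dots,\mu_kI_{jn}),\qquad H=[H_1,\dots,H_k],\qquad B^T=[J_1,\dots,J_k].$$
Hence $jk\,(n,l,p)$ is feasible. ∎

The matrices $B$ and $H$ just constructed need not select individual agents. The next lemma removes this defect.

**Lemma 5.** Let $(n,l,p)$ be feasible, with $l\le n$. Let $B$ consist of the first $l$ columns of $I_n$, and $H$ of its first $p$ rows. Then $\mathcal M(X,B,H)$ has full row rank for generic $X$.

*Proof.* Proposition 2 gives $p\le n$. Choose $X',B',H'$ for which $\mathcal M$ has full row rank and $B'$, $H'$, $H'B'$ have the largest possible ranks.

If $l\le p$, take a basis of $\operatorname{im}B'$, extend it to a basis of a complement of $\ker H'$, and append a basis of $\ker H'$. If $l>p$, take $p$ vectors of $\operatorname{im}B'$ spanning a complement of $\ker H'$. Append a basis of $\operatorname{im}B'\cap\ker H'$, and complete it to a basis of $\ker H'$.

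In either basis, changes of coordinates in $\mathbb R^l$ and $\mathbb R^p$ turn $B',H'$ into $B,H$. So one $X$ gives full row rank, and hence generic $X$ does. ∎

**Theorem 2.** For every agent $(A,\Gamma,N,C)$ there is an integer $d\ge1$ with the following properties.

1. If system (2) is target controllable, then $p\le\Phi(n,l)$. This remains true when $L$ is replaced by any real matrix.
2. Let $\mathcal G$ be strongly connected and contain $t$ disjoint $d$-cliques, with $w=n-td\ge1$. For each $1\le l\le n$, one can choose $l$ leaders and at least $\Phi(n,l)-(z+1)w-d$ targets so that system (2) is target controllable for almost all positive weights.

In particular, for all $1\le l\le n$,
$$\Phi(n,l)-(z+2)d\ \le\ p_{\max}(n,l)\ \le\ \Phi(n,l), \tag{10}$$
and the lower bound is reached on graphs whose in-degrees and out-degrees are at most $d$.

*Proof.* Statement 1 follows from Lemma 4 and Proposition 2. We prove statement 2.

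*Step 1: types of cliques.* Choose rational numbers $0=\beta_0<\dots<\beta_h=1$ such that $\Phi(1,\cdot)$ is affine between consecutive ones. By Proposition 3 and closure under sums, there is one integer $d$ for which all the triples
$$(d,l_a,p_a)=\big(d,\ d\beta_a,\ d\,\Phi(1,\beta_a)\big),\qquad a=0,\dots,h,$$
are integral and feasible. A clique *of type $a$* has its first $l_a$ nodes as leaders and its first $p_a$ nodes as targets.

*Step 2: leaders and targets.* If $t=0$, the empty target set suffices, because $\Phi(n,l)\le w$. Otherwise put $l'=\min(l,td)$ and write
$$\frac{l'}{td}=(1-\theta)\beta_a+\theta\beta_{a+1},\qquad0\le\theta\le1 .$$
Give type $a+1$ to $\lfloor\theta t\rfloor$ cliques and type $a$ to the others. This uses at most $l'$ leaders and provides at least $\Phi(td,l')-d$ targets. Add arbitrary leaders until there are $l$.

Evaluate at $(n,l)$ a term of (4) that is minimal at $(td,l')$. Since $r(S,Y)\le\dim S$, $\dim Y\le z$ and $l-l'\le w$, we get
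$$\Phi(n,l)\le\Phi(td,l')+(z+1)w .$$
So there are as many targets as claimed.

*Step 3: a block diagonal matrix.* Form $X_0$ as follows. Each clique has a block with negative off-diagonal entries and positive row sums. Each remaining node has a $1\times1$ block. One of these $1\times1$ blocks is zero, and the others are positive.

The free entries range over a nonempty open set. By Lemma 5 and the discussion preceding Lemma 4, a generic choice makes $X_0$ separated and gives full row rank on every clique. Then $\mathcal M(X_0,B,H)$ has full row rank. The nonzero blocks are strictly diagonally dominant with positive diagonal, so $\tau(X_0)=0$.

*Step 4: positive weights.* By Lemma 2, there are matrices $X$ arbitrarily close to $X_0$ that are negative on all edges, zero elsewhere off the diagonal, and such that $(X,B)$ is controllable. By continuity of eigenvalues, $X'=X-\tau(X)I$ is also close to $X_0$.

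For $X$ close enough, $X'$ is separated and $\mathcal M(X',B,H)$ has full row rank. The pair $(X',B)$ is controllable. By Lemma 4, system (2) with $X'$ in place of $L$ is target controllable.

Lemma 2 provides a positive vector $v$ with $X'v=0$. The matrix
$$L=\operatorname{diag}(v)^{-1}X'\operatorname{diag}(v)$$
has zero row sums, so it is a Laplacian of $\mathcal G$ with positive weights. This similarity only rescales the columns of $B$ and the rows of $H$. Thus one choice of positive weights gives target controllability. The minors of the output controllability matrix are polynomials in the weights, so almost every choice does.

Finally, write $n=td+w$ with $1\le w\le d$. Take for $\mathcal G$ the union of $t$ disjoint $d$-cliques and a directed cycle through all nodes. This gives (10) and the degree bound. ∎

**Corollary 1.** Let
$$\rho=\min_{S\ne0}\frac{\operatorname{rank}(SU)}{\dim S}.$$
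For every fixed $l\ge1$, $p_{\max}(n,l)=\rho n+O(1)$. Moreover, $\rho=1$ exactly when $U$ has rank $q$. Also, $\rho=0$ exactly when $\xi U=0$ for a nonzero constant row $\xi$, and then $p_{\max}(n,l)\le zl$ for all $n$.

*Proof.* We have $r(S,Y)\ge\operatorname{rank}(SU)$, with equality for $Y=\mathbb R^{1\times z}$. Hence $\rho n\le\Phi(n,l)\le\rho n+zl$. Now apply (10) and the definition of $\rho$. ∎

The upper bound also constrains every part of a given network. The following is a counterpart for targets of Theorem 1 in [6].

**Corollary 2.** Suppose that $\operatorname{im}\Gamma\subseteq\operatorname{im}N$ and that system (2) is target controllable. Let $\mathcal X$ be a set of nodes, and let $l_{\mathcal X}$ count its nodes that are leaders or receive an edge from outside $\mathcal X$. Then $\mathcal X$ contains at most $\Phi(|\mathcal X|,l_{\mathcal X})$ targets.

*Proof.* Signals entering $\mathcal X$ lie in $\operatorname{im}N$, so they can be absorbed into inputs at these $l_{\mathcal X}$ nodes. The resulting system has a principal submatrix of $L$ as its network matrix, and it is target controllable. Apply statement 1 of Theorem 2. ∎

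Although (4) ranges over infinitely many subspaces, it can be evaluated efficiently.

**Corollary 3.** For rational $A,\Gamma,N,C$, all linear pieces of $\Phi(1,\cdot)$ on $[0,1]$ are computable in deterministic polynomial time.

*Proof.* The matrices $U,Z$ are computable in polynomial time. Given integers $n\ge1$, $l\le n$ and $p\le n$, form the space (8) with $k=nD_0+1$ and $\mu_i=i$. Formulas (6) and (9) do not use $\Delta\ge0$. They give $\delta(\mathcal L)<k$ if $p\le\Phi(n,l)$, and $\delta(\mathcal L)\ge k$ otherwise. By Lemma 3, the inequality $p\le\Phi(n,l)$ can be tested in time polynomial in $n$ and the size of the data.

The number $\Phi(n,l)$ has denominator at most $q$. So it is found by testing the triples $(jn,jl,p)$ with $j\le q$ and $p\le jn$. Every breakpoint of $\Phi(1,\cdot)$ has denominator at most $qz$, so polynomially many evaluations determine the function. ∎

There are no restrictions on $\Phi$ beyond those noted after Definition 2.

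**Corollary 4.** Given finitely many integers $a_i,b_i\ge0$ and $c_i\ge1$, there is an agent such that
$$\Phi(n,l)=\min\Big\{n,\ \min_i\frac{a_in+b_il}{c_i}\Big\}\qquad(0\le l\le n).$$

*Proof.* For any pair $U,Z$ and integers $n\ge1$, $l\ge0$, Propositions 2 and 3 give
$$\Phi(n,l)=\max\{p/j:\ (jn,jl,p)\text{ is feasible}\}. \tag{11}$$

First consider one triple $a,b,c$. Let $U$ be $c\times a$ and $Z$ be $c\times b$, and take as their entries the monomials $\lambda^{(c+1)^h}$ with distinct $h\ge0$. If the entries were independent indeterminates, we would have
$$r(S,Y)=\min\{\dim S,\ a+b-\dim Y\}.$$
The relevant minors have degree at most $c$, and the substitution sends distinct monomials of such degree to distinct powers of $\lambda$. So the formula persists. For $l\le n$, (4) becomes $\min\{n,(an+bl)/c\}$.

For several triples, use block diagonal $U$ and $Z$. By genericity, a triple is feasible for these matrices exactly when it is feasible for every block. By (11) and closure under sums, the resulting function is the minimum of those of the blocks.

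It remains to realize the pair by an agent. For $K$ larger than all degrees, there is an agent with
$$C(sI-P(\lambda))^{-1}N=s^{-K}\Big[\frac{U(\lambda)}{s+\lambda},\ Z(\lambda)\Big].$$
Indeed, each nonzero entry is realized by a chain of scalar states. The first obeys $\dot x=u$ or $\dot x=-\lambda x+u$, and each later one obeys $\dot x_{h+1}=x_h$ or $\dot x_{h+1}=\lambda x_h$.

The columns of the matrices $CP^tN$ span the same real space as those of $Z,U,\lambda U,\lambda^2U,\dots$. For controllable $(X,B)$, the reachable outputs therefore form the image of the matrix $\mathcal M$ built from the prescribed pair. By Lemma 4 applied to generic $X,B,H$, the prescribed pair and the pair (3) of the agent have the same feasible triples with $l\ge1$. Formula (11), homogeneity and continuity show that they have the same $\Phi$. ∎

## V. Illustrative Examples

In each example $C=I_3$ and $U$ has rank $2$. Let the polynomial row $v(\lambda)$ span the left kernel of $U$. Then $r(S,Y)=\dim S-1$ if the coefficients of $v$ lie in $S$ and those of $vZ$ lie in $Y$. Otherwise $r(S,Y)=\dim S$. If these two sets of coefficients span spaces of dimensions $c$ and $b$, it follows that
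$$\Phi(n,l)=\min\Big\{n,\ \frac{(c-1)n+bl}{c}\Big\}.$$
Below, $e_1,e_2,e_3$ are the unit columns.

**Example 1.** Triple integrators that exchange only velocity and acceleration correspond to (1) with $\alpha=s^3$ and $\gamma=s^2+s$. Here $f=s$, $v=(\lambda,\lambda,1)$ and $vZ=1$. Thus $\Phi=(n+l)/2$, in agreement with Theorem 1. Two of the three modes move with the coupling, yet one leader controls only about half of the agents. The minimum in (4) is attained at a proper subspace $S$.

**Example 2.** Take the controllable and observable agent of [6, Example 1]:
$$A=\begin{bmatrix}0&0&0\\0&0&1\\1&0&1\end{bmatrix},\qquad\Gamma=\operatorname{diag}(1,2,0),\qquad N=[e_1,e_2].$$
Then $f=s-1$, $v=(1,0,\lambda+1)$ and $vZ=(1,0)$, so again $\Phi=(n+l)/2$. Complete controllability forces $l=n$, as observed in [6]. Nevertheless, one leader can steer the entire states of $n/2-O(1)$ agents in a suitable network.

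**Example 3.** Let
$$A=\begin{bmatrix}0&1&0\\0&-1&1\\0&0&-1\end{bmatrix},\qquad\Gamma=\operatorname{diag}(0,1,1),\qquad N=[e_2,e_3].$$
Now $f=s$, $v=((1+\lambda)^2,\,1+\lambda,\,1)$ and $vZ=(1+\lambda,\,1)$. Hence
$$\Phi=\min\{n,\ 2(n+l)/3\}.$$
One leader controls about two thirds of a suitable network. Controlling all but a bounded number of agents takes about $n/2$ leaders.

**Example 4.** Let $A=e_2e_1^T$, $\Gamma=I+e_3e_1^T$ and $N=e_1$. The characteristic polynomial is $(s+\lambda)^3$, so there is no network-invariant mode. However, $v=(0,\lambda,1)$ and $Z$ is empty, which gives $\Phi=n/2$. At most half of the agents can be controlled, even if all are leaders.

## VI. Conclusion

For every general linear agent, the largest number of targets that $l$ leaders can control among $n$ agents equals $\Phi(n,l)$ up to a constant depending only on the agent. Suitable networks of bounded degree reach this limit with almost any positive weights. For high-order agents with one input, the maximum is known exactly.

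The result optimizes over the network and the placement of leaders and targets. For a prescribed graph and placement, Theorem 2 and Corollary 2 give necessary conditions, and no converse is claimed. A necessary and sufficient graph condition in that setting, and the best constant in (10), are not determined here.
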